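# Near-Optimality of the MLE among Restricted Estimators of All Linear Combinations of Normal Means in an Arbitrary Convex Cone

Claude

*Autonomous unpublished manuscript*

Suppose that the mean of a $k$-variate normal distribution, $k\ge3$, with known covariance lies in a closed convex cone $C$. An estimator with values in $C$ yields an estimator of every set of linear combinations of the means. We judge it by the largest ratio of its quadratic risk to that of the unbiased estimator. This ratio is known to be large for the maximum likelihood estimator (MLE) in standard examples. We prove that no estimator with values in $C$ does much better. For every cone and every covariance, the ratio for the MLE is at most $\exp\{c\sqrt{\log k\log\log k}\}=k^{o(1)}$ times one plus the smallest possible ratio, where $c$ is universal. The same holds for every closed convex set when the ratios are also maximized over the noise level. If the standardized cone is not the whole space and contains a unit ball within polynomial distance of its vertex, then the smallest ratio equals the statistical dimension of the polar cone, up to a factor $k^{o(1)}$.

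*Key words and phrases:* Bias, convex cone, decision theory, generalized Bayes, linear combination, maximum likelihood estimator, minimaxity, restricted parameter, statistical dimension.

## 1 Introduction

A convex restriction on a normal mean can always be used to reduce the total risk. With identity covariance, both the MLE and the uniform prior generalized Bayes estimator do so, the latter by the theorem of Hartigan (2004). The situation is different for linear combinations of the means. Rueda and Salvador (1995) showed that the MLE improves every linear combination under one or two linear inequalities. However, Lee (1988) found that it can fail under the tree order, and Shinozaki and Chang (1999) showed that for $k$ independent positive means it improves every linear combination if and only if $k\le4$. Kubokawa (2012) proved that the uniform prior fails for $k\ge3$ nonzero coefficients. Kubokawa and Strawderman (2011) determined the sets of linear combinations of positive means for which these two estimators are minimax, and asked about other priors and about general convex cones.

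These results leave open whether the fault lies with the particular estimators or with the restriction itself. To formulate the question, let $X\sim\mathcal N_k(\mu,\sigma^2\Sigma)$, where $\sigma>0$ and the positive definite matrix $\Sigma$ are known, and $\mu$ lies in a closed convex set $C$. We call an estimator $\delta$ *restricted* if it takes values in $C$. The MLE $\widehat\mu^{ML}$ is restricted, and so is the posterior mean under any prior on $C$. Estimating $A^t\mu$ by $A^t\delta$ for all matrices $A$, we define the *inflation* of $\delta$ by

$$
\rho_\sigma(\delta)=\sup_{\mu\in C}\ \sup_{A\ne0}\ \frac{E\|A^t(\delta-\mu)\|^2}{E\|A^t(X-\mu)\|^2},
$$

and put

$$
\rho(C)=\sup_{\sigma>0}\ \inf_{\delta\text{ restricted}}\rho_\sigma(\delta),\qquad 
\rho^{ML}(C)=\sup_{\sigma>0}\rho_\sigma(\widehat\mu^{ML}).
$$

For a cone, nothing depends on $\sigma$. If the cone has an interior point, it contains arbitrarily large balls, so that $A^tX$ is minimax; see also Marchand and Strawderman (2012). In that case $\rho_\sigma(\delta)\ge1$, with equality exactly when $A^t\delta$ is minimax for every $A$.

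Less is known about arbitrary restricted estimators. Somekh-Baruch, Leshem and Saligrama (2016) showed that unbiasedness is impossible under many restrictions. In work on privacy, McGlinchey and Mason (2021) studied the unavoidable bias of a nonnegative scalar estimate. Abowd et al. (2021) proved a trade-off between estimating nonnegative counts and their sum, which rules out simultaneous minimaxity on the orthant for sufficiently large $k$. Freyberger and Kappenberg (2026) treated general linear inequalities, but within the class of projection estimators and for a fixed loss.

In this paper we compare the MLE with all restricted estimators. The main result, Proposition 4.1, states that for every closed convex set, every $\Sigma$ and every $k\ge3$,

$$
\rho(C)\le\rho^{ML}(C)\le \exp\{c\sqrt{\log k\log\log k}\}\,\{1+\rho(C)\}. \tag{1.1}
$$

No polyhedrality, symmetry or condition on $\Sigma$ is assumed. Since $\rho^{ML}(C)$ can be of order $k$, while the factor in (1.1) is $k^{o(1)}$, the non-minimaxity of the MLE is essentially a property of the restriction.

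We also identify $\rho(C)$ for cones. Take $\Sigma=I$ and $\sigma=1$, and suppose that $C\ne\mathbb R^k$ contains a unit ball centered within polynomial distance of the vertex. Then $\rho(C)$ equals, up to a factor $k^{o(1)}$, the total risk which the MLE saves at the vertex. Thus every restricted estimator loses on some single linear combination nearly as much as the restriction can save on all coordinates together.

The paper is organized as follows. Section 2 gives an upper bound for the MLE and explicit bounds for positive means. Section 3 shows that restricted estimators with small bias can exist only if $C$ is close to an affine subspace at every point and scale. Section 4 deduces the main results and gives examples, and Section 5 lists some open questions. The appendix contains a comparison inequality due to Bizeul and Klartag (2025).

## 2 Conditions for Minimaxity and Non-minimaxity

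### 2.1 An upper bound for the MLE

Replacing $X$ and $C$ by $\Sigma^{-1/2}X$ and $\Sigma^{-1/2}C$ does not change the inflation, so we assume from now on that $\Sigma=I$. Then $\widehat\mu^{ML}=\Pi(X)$, where $\Pi$ is the Euclidean projection on $C$, and

$$
\sigma^2\rho_\sigma(\delta)=\sup_{\mu\in C}\lambda_{\max}\{E(\delta-\mu)(\delta-\mu)^t\}. \tag{2.1}
$$

Throughout, $G$ and $Z$ are independent standard normal vectors, $d(x,S)$ is the distance from $x$ to $S$, and $P_H$ is the orthogonal projection on a subspace $H$. We write $\|\xi\|_{L_2}=(E\|\xi\|^2)^{1/2}$. The letter $c$ denotes universal constants, which may change from line to line.

For a cone, let

$$
\Delta(C)=E[d(G,C)^2]=k-E\|\Pi(G)\|^2 .
$$

This is the risk saved by the MLE at $\mu=0$ when $\sigma=1$. It is also the statistical dimension of the polar cone (Amelunxen et al., 2014).

Since $\Pi$ is 1-Lipschitz, the Gaussian Poincaré inequality gives $\mathrm{Cov}(\Pi(X))\le\sigma^2I$. The bias $E[\Pi(X)-X]$ has norm at most $E\,d(\mu+\sigma G,C)\le\sigma\sqrt k$. For a cone we have $\mu+C\subset C$, so that $d(\mu+\sigma G,C)\le\sigma d(G,C)$. This proves the following result.

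**Proposition 2.1** *For every closed convex set,*

$$
\rho_\sigma(\widehat\mu^{ML})\le1+\sigma^{-2}\sup_{\mu\in C}\|E\,\Pi(X)-\mu\|^2\le1+k .
$$

*For a cone, $\rho^{ML}(C)\le1+\Delta(C)$.*

### 2.2 Case of positive means

For the orthant, lower bounds with explicit constants can be obtained directly.

**Proposition 2.2** *Let $C=[0,\infty)^k$, $\Sigma=I$ and $\sigma=1$.*

(1) *If $k\ge21$, no restricted estimator is minimax both for each $\mu_i$ and for $\sum_i\mu_i$. In particular, no prior on $C$ has such a posterior mean.*

(2) *$k/64\le\rho(C)\le\rho^{ML}(C)\le1+k/(2\pi)$.*

**Proof.** Let $\varphi$ be the standard normal density. With the other means fixed, $m(t)=E_{\mu_i=t}[\delta_i]$ has the form $\int h(x)\varphi(x-t)\,dx$ with $h\ge0$.

For part (1), fix the other means at zero and put $b(t)=m(t)-t$. If $\delta_i$ is minimax, the Cramér–Rao inequality gives $b^2+(1+b')^2\le1$ for $t\ge0$. Hence $m'\le1$ and $b^2+2b'\le0$. As in Hodges and Lehmann (1951), this forces $b\ge0$, because otherwise $1/b$ would stay negative while increasing at rate at least $1/2$. Thus $m(1)\ge1$. The function $\log m(t)+t^2/2$ is convex, and its tangent at $t=1$ gives

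$$
\log m(0)\ge\log m(1)+\tfrac12-\{m'(1)/m(1)+1\}\ge-\tfrac32 .
$$

At $\mu=0$, the bias of $\sum_i\delta_i$ is therefore at least $ke^{-3/2}$. Minimaxity for the sum requires $k^2e^{-3}\le k$, that is, $k\le20$.

For part (2), let $(\nu_0,\nu_1,\nu_2)=(1,-1/e,1/(4e))$. Then

$$
\sum_j\nu_j\varphi(x-j)=\varphi(x)(1-e^{x-3/2}/2)^2\ge0,\qquad \sum_jj\nu_j=-1/(2e),
$$

so that $\sum_j\nu_j\{m(j)-j\}\ge1/(2e)$. Let the $\mu_i$ be independent with probabilities proportional to $|\nu_j|$ at $j=0,1,2$. The average absolute bias of each coordinate is then at least $1/(2e+5/2)>1/8$, and the lower bound follows from (2.1). The upper bound follows from Proposition 2.1, since each coordinate of the MLE has bias in $[0,(2\pi)^{-1/2}]$. ■

## 3 A Necessary Condition for General Restricted Estimators

The proofs in Section 2.2 work one coordinate at a time, which is not possible for a general convex set. In this section we derive the geometric consequences of the following condition. Here $B\ge0$ and $n\ge\max\{k,n_0\}$, where $n_0$ is a sufficiently large universal constant.

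**(A)** For each $\sigma>0$ there is a restricted estimator $\delta_\sigma$ such that, for all $\mu\in C$,

$$
\|E\delta_\sigma-\mu\|\le B\sigma,\qquad E\|\delta_\sigma-\mu\|^2\le n\sigma^2 .
$$

The condition is preserved when $C$ is translated or rescaled. For a cone it suffices to have it at one value of $\sigma$.

### 3.1 Dilation of a normal prior

We first show that a normal distribution which lies almost inside $C$ stays near $C$ after a dilation. The bias is extrapolated along the Ornstein–Uhlenbeck semigroup. Analyticity of such a semigroup is used in a related way in the theory of $K$-convexity (Pisier, 1982).

**Lemma 3.1** *Assume* (A). *Let $p$ be a vector and $S$ a matrix with $\|S\|_{op}\le s$, where $s>0$. If $\|d(p+SG,C)\|_{L_2}\le s/(10n)$, then for $1<\Lambda\le10n$,*

$$
\|d(p+\Lambda SG,C)\|_{L_2}\le s(B+2)\exp\{2\sqrt{\log(10n)\log\Lambda}\}.
$$

**Proof.** Define $\tau$ by $\log(1/\tau)=\sqrt{\log(10n)\log\Lambda}$, so that $\Lambda\tau\le1$. Put $\sigma=s/\tau$.

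We begin by truncating the estimator. Let $g_0(x)=\delta_\sigma(x)-x$. Set $g(x)=g_0(x)$ if $\|g_0(x)\|\le8n\sigma$, and $g(x)=\Pi(x)-x$ otherwise. Then

$$
x+g(x)\in C,\qquad \|g(x)\|\le\|g_0(x)\|,\qquad \|g(x)\|\le8n\sigma+d(x,C).
$$

For $\mu\in C$ we have $E\|g_0(X)\|^2\le4n\sigma^2$, so the truncation changes the bias by at most $2E\|g_0(X)\|^2/(8n\sigma)\le\sigma$. We claim that $b(\mu)=E\,g(\mu+\sigma Z)$ satisfies

$$
\|b(\mu)\|\le(B+1)\sigma+10n\,d(\mu,C)\qquad\text{for all }\mu\in\mathbb R^k. \tag{3.1}
$$

Write $r=d(\mu,C)$. If $r\le\sigma$, the Schwarz inequality applied to the likelihood ratio gives

$$
\|b(\mu)-b(\Pi(\mu))\|\le2\sqrt n\,\sigma(e^{r^2/\sigma^2}-1)^{1/2}\le3\sqrt n\,r .
$$

If $r>\sigma$, then $\|b(\mu)\|\le8n\sigma+\sqrt n\sigma+r\le10nr$. This proves (3.1).

Now let $S_1=S/\tau$, so that $\|S_1\|_{op}\le\sigma$. For $0\le a\le1$, define

$$
X_a=p+aS_1G+\{\sigma^2I+(\tau^2-a^2)S_1S_1^t\}^{1/2}Z,\qquad f_a(G)=E[g(X_a)\mid G].
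$$

The marginal distribution of $X_a$ does not depend on $a$. Since $p+aS_1G+f_a(G)=E[X_a+g(X_a)\mid G]$ belongs to $C$,

$$
d(p+aS_1G,C)\le\|f_a(G)\|. \tag{3.2}
$$

We have $f_\tau(G)=b(p+SG)$, so (3.1) gives $\|f_\tau\|_{L_2}\le(B+2)\sigma$. Also, $\|f_1\|_{L_2}\le\|g(X_\tau)\|_{L_2}\le10n\sigma$.

Comparing normal covariances shows that $f_a(x)=E f_1(ax+\sqrt{1-a^2}\,G)$. The Hermite expansion of $f_1$ therefore yields $\|f_a\|_{L_2}^2=\sum_{j\ge0}a^{2j}\gamma_j$ with $\gamma_j\ge0$. Take $a=\Lambda\tau=\tau^{1-\epsilon}$, where $\epsilon=\log\Lambda/\log(1/\tau)\in(0,1]$. By Hölder's inequality,

$$
\|f_a\|_{L_2}\le\|f_\tau\|_{L_2}^{1-\epsilon}\|f_1\|_{L_2}^{\epsilon}\le(s/\tau)(B+2)(10n)^\epsilon .
$$

Since $(10n)^\epsilon=1/\tau$ and $aS_1=\Lambda S$, the result follows from (3.2). ■

### 3.2 An inequality for the truncated normal prior

Let $Q_H$ be a convex body in an $m$-dimensional subspace $H$, with $0\in Q_H$. Let $Y$ be a standard normal vector in $H$ conditioned to lie in $Q_H$. Denote its mean by $p$ and its covariance by $\Omega$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$.

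By the inequality of Brascamp and Lieb (1976), $Y$ and all its exponential tilts have covariance at most $I$. Hence

$$
\lambda_1\le1,\qquad \log Ee^{u^t(Y-p)}\le\|u\|^2/2 . \tag{3.3}
$$

We measure the effect of the truncation by

$$
D=\sum_{i=1}^m(1-\lambda_i).
$$

If $\bar\xi$ is a smooth map from $H$ into $Q_H$, the vector field $\bar\xi(y)-y$ points inward on the boundary of $Q_H$. As in Hartigan (2004), we apply the divergence theorem. Multiplying this field by the normal density, we obtain

$$
E[\mathrm{div}\,\bar\xi(Y)-Y^t\bar\xi(Y)]\le m-E\|Y\|^2=D-\|p\|^2. \tag{3.4}
$$

In particular, the choice $\bar\xi=0$ gives

$$
\|p\|^2\le D. \tag{3.5}
$$

For $s\in\{1,1/2,1/4,\dots\}$, let $F_s$ be the span of the eigenvectors of $\Omega$ with eigenvalues in $(s^2/4,s^2]$, and let $T_s$ be the sum of $1-\lambda_i$ over these eigenvalues. The next lemma shows that a block along which dilation is possible carries only a small part of $D$.

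**Lemma 3.2** *Let $F=F_s$. If $\|d(p+\Lambda sP_FG,Q_H)\|_{L_2}\le s\beta$ for some $\Lambda>1$ and $\beta>0$, then*

$$
T_s\le(4D+\beta^2)/(\Lambda-1).
$$

**Proof.** Let $N=\dim F$, and let $G_1$ be a standard normal vector in $F$, independent of $Y$. Put

$$
W=P_FY+sG_1,\qquad w=E[G_1\mid W],\qquad \psi=E[G_1-sY\mid W].
$$

Given $W$, draw $G_2$ from the conditional distribution of $G_1$, independently of $(Y,G_1)$. Then $G_2$ is standard normal in $F$. The point $\xi$ of $Q_H$ nearest to $p+\Lambda sG_2$ can thus be written as

$$
\xi=p+\Lambda sG_2+\eta,\qquad \|\eta\|_{L_2}\le s\beta .
$$

Let $\xi_0(W)=E[\xi\mid W]$ and $\bar\xi(y)=E\,\xi_0(P_Fy+sG_1)$. The map $\bar\xi$ is smooth and takes values in $Q_H$, and

$$
\mathrm{div}\,\bar\xi(y)=s^{-1}E[G_1^t\xi_0(P_Fy+sG_1)].
$$

Hence (3.4) becomes $E[(\xi-p)^t\psi]\le sD$. Writing $U=E[G_2^t\psi]=E[w^t\psi]$, we obtain

$$
\Lambda U\le D+\beta\|\psi\|_{L_2}. \tag{3.6}
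$$

We first bound $U$ from below. Since $E[P_FY\mid W]=W-sw$, we have $P_F\psi=(1+s^2)w-sW$. Also $E[w^tW]=sN$, so that

$$
U=(1+s^2)E\|w\|^2-s^2N .
$$

Comparison with the best linear predictor of $G_1$ gives $E\|w\|^2\ge\sum s^2/(s^2+\lambda_i)$, where the sum is over the block. Therefore

$$
U\ge\sum\frac{s^2(1-\lambda_i)}{s^2+\lambda_i}\ge\frac{T_s}{2}. \tag{3.7}
$$

We next bound $\psi$. Using $E\|W\|^2=\|P_Fp\|^2+(1+s^2)N-T_s$, we find

$$
E\|P_F\psi\|^2=(1+s^2)U+s^2(\|P_Fp\|^2-T_s)\le2U+\|P_Fp\|^2 .
$$

The remaining component of $\psi$ is $-s(I-P_F)E[Y\mid W]$. We claim that

$$
E\|(I-P_F)(E[Y\mid W]-p)\|^2\le D. \tag{3.8}
$$

If $s=1$, the left-hand side is at most the sum of the eigenvalues outside the block. These are at most $1/4$, so their sum is at most $D/3$.

If $s\le1/2$, then (3.3) and the variational formula for relative entropy bound $\|E[Y\mid W]-p\|^2$ by twice the relative entropy of the conditional law of $Y$ with respect to its marginal law. The mean of this relative entropy is the mutual information of $Y$ and $W$, which is at most

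$$
\tfrac12\sum\log(1+\lambda_i/s^2)\le\tfrac12N\log2 .
$$

Since $N\le4D/3$ in this case, (3.8) follows.

Together with (3.5), these bounds give $E\|\psi\|^2\le2U+2D$. Then (3.6) yields $\Lambda U\le D+\beta^2/2+U+D$, and (3.7) completes the proof. ■

### 3.3 Local flatness of the parameter space

We now combine the two lemmas. Suppose that $0\in C$, and let

$$
Q=\{x\in C:\|x\|\le n^3\}.
$$

For a subspace $H$ in which $Q_H=P_HQ$ has an interior point, define $p$, $\Omega$ and $D$ as in Section 3.2. For $0<s_*\le1$, put

$$
J=1+\lfloor\log_2(1/s_*)\rfloor,\qquad \Lambda=16J+1,\qquad L=c_1(\log n)^{3/2},
$$

where $c_1$ is a large universal constant, and

$$
\beta=3(B+2)\exp\{2\sqrt{\log(10n)\log(\Lambda L)}\}. \tag{3.9}
$$

**Lemma 3.3** *Assume* (A), *that $J\le n^{2/3}$, and the following conditions:*

(B1) *$\|q-P_Hq\|\le s_*/(20n^2)$ for all $q\in Q$.*

(B2) *At most $D/2$ eigenvalues of $\Omega$ are smaller than $s_*^2$.*

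*Then $\|d(P_HG,Q_H)\|_{L_2}\le3\beta$.*

**Proof.** Note that $\Lambda L\le n$, because $n\ge n_0$. Fix one of the $J$ dyadic numbers $s\in[s_*,1]$, and write $F=F_s$.

**[1] A normal prior almost inside $C$.** Let $\|\cdot\|_*$ be the gauge of $Q_H-p$ in $H$. Since $\|Y-p\|_*\le1$, Lemma A.1 applied to $\Omega^{-1/2}(Y-p)$ gives $E\|\Omega^{1/2}P_HG\|_*\le c\log n$. As $s^2P_F\le4\Omega$, Jensen's inequality gives

$$
M:=E\|sP_FG\|_*\le c\log n .
$$

For each unit vector $u$, conditioning on $u^tG$ shows that $M\ge(2\pi)^{-1/2}\|sP_Fu\|_*$. So $x\mapsto\|sP_Fx\|_*$ is $\sqrt{2\pi}M$-Lipschitz. By Gaussian concentration, if $c_1$ is large enough, then $p+(s/L)P_FG$ lies in $Q_H$ with probability at least $1-n^{-12}$.

The distance of this point from $Q_H$ is always at most $(s/L)\|G\|$, and $E\|G\|^4\le3n^2$. Using (B1), we get

$$
\|d(p+(s/L)P_FG,C)\|_{L_2}\le\frac sL(3n^{-10})^{1/4}+\frac{s}{20n^2}\le\frac{s/L}{10n}.
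$$

**[2] Dilation.** Let $z=p+\Lambda sP_FG$. Lemma 3.1, with dilation factor $\Lambda L$, gives $\|d(z,C)\|_{L_2}\le s\beta/3$.

If $\|z\|\le n^3$, then $\Pi(z)\in Q$, and so $d(z,Q_H)\le d(z,C)$. Otherwise $\|G\|>n^2/2$, since $\|p\|\le\sqrt n$ by (3.5). In that case we use $d(z,Q_H)\le ns\|G\|$, which contributes at most $n^2s^2E\|G\|^4/(n^4/4)\le12s^2$ to the second moment. Since $\beta\ge6$,

$$
\|d(p+\Lambda sP_FG,Q_H)\|_{L_2}\le s\beta/3+4s\le s\beta. \tag{3.10}
$$

**[3] Summation over blocks.** By (B2), the $J$ blocks account for at least half of $D$. Lemma 3.2 and (3.10) give

$$
\frac D2\le J\,\frac{4D+\beta^2}{16J},
$$

so that $D\le\beta^2/4$.

Finally, (3.10) with $s=1$ and the convexity of $Q_H$ give $\|d(p+P_{F_1}G,Q_H)\|_{L_2}\le\beta$. The codimension of $F_1$ in $H$ is at most $4D/3$. Therefore

$$
\|d(P_HG,Q_H)\|_{L_2}\le\beta+\|p\|+(4D/3)^{1/2}\le3\beta .
$$

This completes the proof. ■

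It remains to choose $H$. This needs care, because $Q$ may be arbitrarily thin in some directions. By John's theorem there is a possibly degenerate ellipsoid $\mathcal E$ with

$$
\mathcal E\subset Q-Q\subset\sqrt k\,\mathcal E .
$$

Let $a_1\ge\dots\ge a_k\ge0$ be its semi-axes.

**Lemma 3.4** *If $H$ is spanned by the first $m$ axes and $a_m>0$, then*

$$
a_i/(16n^6)\le\sqrt{\lambda_i}\le\sqrt k\,a_i,\qquad i=1,\dots,m.
$$

**Proof.** For $u\in H$, let $\omega(u)$ be the range of $u^ty$ over $Q_H$. It lies between $(\sum a_i^2u_i^2)^{1/2}$ and $\sqrt k$ times this quantity. Clearly $(u^t\Omega u)^{1/2}\le\omega(u)$.

For the other direction, let $q\in Q_H$ and $t=1/(4n^6)$. The vector $(1-t)Y+tq$ lies in $Q_H$. By convexity of the squared norm, its density relative to the law of $Y$ is at most $(1-t)^{-m}e^{t\|q\|^2/2}\le2$. Its mean is $p+t(q-p)$, and so

$$
t|u^t(q-p)|\le2E|u^t(Y-p)|\le2(u^t\Omega u)^{1/2}.
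$$

Thus $\omega(u)\le16n^6(u^t\Omega u)^{1/2}$. The Courant–Fischer theorem gives the result. ■

We can now state the necessary condition.

**Proposition 3.1** *Assume* (A). *For every $\mu\in C$ and every $\sigma>0$ there is a subspace $H$ such that*

$$
\|\Pi(\mu+\sigma G)-\mu-\sigma P_HG\|_{L_2}\le\sigma(B+1)\exp\{c\sqrt{\log n\log\log n}\}.
$$

*In particular, the right-hand side bounds the norm of the bias of the MLE.*

**Proof.** We may assume that $\mu=0$ and $\sigma=1$. Let $h_j=n^{-10j}$, and let $N_j$ be the number of semi-axes in $[h_j,h_1)$. Choose the smallest $j\ge2$ with $N_{j+1}\le5N_j/4$. Since the $N_j$ are integers bounded by $k$, we have $j\le3+5\log n$.

Let $H$ be spanned by the axes with $a_i\ge h_{j+1}$, and put $s_*=h_j/(16n^6)$. Then $J\le c(\log n)^2\le n^{2/3}$. As $Q\subset Q-Q$,

$$
h:=\sup_{q\in Q}\|q-P_Hq\|\le\sqrt k\,h_{j+1}\le s_*/(20n^2),
$$

which is (B1).

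By Lemma 3.4, the $N_j$ axes in $[h_j,h_1)$ correspond to eigenvalues at most $kh_1^2\le1/2$. Hence $D\ge N_j/2$. By the same lemma, $\lambda_i<s_*^2$ implies $a_i<h_j$. The number of such eigenvalues is thus at most $N_{j+1}-N_j\le N_j/4\le D/2$, which is (B2). Lemma 3.3 now gives $\|d(P_HG,Q_H)\|_{L_2}\le3\beta$. This bound is trivial if $H=\{0\}$.

Choose $q\in Q$ with $\|q-P_HG\|\le d(P_HG,Q_H)+h$. If $\|G\|\le n^3$, then $\Pi(G)\in Q$, and the variational inequality for the projection gives

$$
\|\Pi(G)-q\|^2\le(G-q)^t(\Pi(G)-q)\le\|P_HG-q\|\,\|\Pi(G)-q\|+2hn^3 .
$$

On this event, therefore,

$$
\|\Pi(G)-P_HG\|\le2d(P_HG,Q_H)+2h+\sqrt{2hn^3}\le2d(P_HG,Q_H)+1 .
$$

On its complement we use $\|\Pi(G)-P_HG\|\le2\|G\|$, which contributes at most one to the $L_2$ norm. Hence $\|\Pi(G)-P_HG\|_{L_2}\le6\beta+2$. Since $\log(\Lambda L)\le c\log\log n$, the result follows from (3.9). ■

## 4 Near-Optimality of the MLE

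### 4.1 Case of an arbitrary convex restriction

The main result follows by applying Proposition 3.1 to nearly optimal estimators.

**Proposition 4.1** *There is a universal constant $c$ such that, for every $k\ge3$, every nonempty closed convex set $C\subset\mathbb R^k$ and every positive definite $\Sigma$,*

$$
\rho(C)\le\rho^{ML}(C)\le\exp\{c\sqrt{\log k\log\log k}\}\,\{1+\rho(C)\}.
$$

*If $C$ is a cone, this comparison holds at each fixed noise level.*

**Proof.** Let $V=1+\rho(C)$. By Proposition 2.1, $V\le k+2$. For each $\sigma$, choose a restricted estimator with $\rho_\sigma(\delta_\sigma)\le V$. By (2.1), condition (A) holds with

$$
B=\sqrt V,\qquad n=\max\{n_0,k(k+2)\}.
$$

Proposition 3.1 bounds the bias of the MLE, and Proposition 2.1 then bounds its inflation. For a cone, the change of variable $X\mapsto X/\sigma$ shows that both sides do not depend on $\sigma$. ■

**Remark 4.1** Condition (A) allows a much larger variance than was needed here. For any fixed $a$, Proposition 3.1 applies to restricted estimators with total risk as large as $k^a\sigma^2$. Even these cannot reduce one plus the worst standardized bias of the MLE by more than a factor $k^{o(1)}$.

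**Remark 4.2** When $C$ is not a cone, the supremum over $\sigma$ cannot be dropped. The reason is the same as for the suboptimality of least squares found by Chatterjee (2014). Let $\sigma=1$ and

$$
C=\{(t,y)\in\mathbb R\times\mathbb R^{k-1}:0\le t\le k^{1/4},\ \|y\|\le k^{-1/4}t\}.
$$

Truncating the first observation to $[0,k^{1/4}]$ and estimating $y$ by zero gives total risk, and hence inflation, at most 2. The first coordinate of the MLE at $X=(X_1,X')$ minimizes $(t-X_1)^2+(\|X'\|-k^{-1/4}t)_+^2$ over $[0,k^{1/4}]$. At $\mu=0$ it exceeds $k^{1/4}/2$ with probability tending to one, so that the inflation of the MLE is at least of order $\sqrt k$.

### 4.2 Cones and the statistical dimension

Let $C\ne\mathbb R^k$ be a closed convex cone with an interior point, standardized so that $\Sigma=I$. Let $K\ge1$ be the smallest norm of the center of a unit ball contained in $C$.

**Proposition 4.2** *For such a cone and $k\ge3$,*

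$$
\Delta(C)\exp\{-c\sqrt{\log k\,\log\log(kK)}\}\le\rho(C)\le\rho^{ML}(C)\le1+\Delta(C).
$$

*In particular, if $K\le k^a$ for a fixed $a$, then $\rho(C)$ and $\Delta(C)$ agree up to a factor $k^{o(1)}$.*

**Proof.** The upper bound is Proposition 2.1. For the lower bound, take $B$ and $n$ as in the proof of Proposition 4.1. Since $\rho(C)\ge1$, it suffices to show that

$$
\Delta(C)\le(B+1)^2\exp\{c\sqrt{\log n\,\log\log(nK)}\}. \tag{4.1}
$$

If $\log(nK)>\sqrt n$, this follows from $\Delta(C)\le n$.

Otherwise, note that $Q$ contains a ball of radius $1/K$, so that $a_k\ge2/(K\sqrt k)$. Take $H=\mathbb R^k$ and $s_*=1/(8Kn^7)$. Condition (B1) is trivial. By Lemma 3.4, no eigenvalue of $\Omega$ is below $s_*^2$, so (B2) holds. Moreover $J\le c\log(nK)\le n^{2/3}$. Lemma 3.3 gives

$$
\Delta(C)\le E[d(G,Q)^2]\le9\beta^2,
$$

and $\log(\Lambda L)\le c\log\log(nK)$. This proves (4.1).

The last assertion uses also $\Delta(C)\ge1/2$, which holds because $C$ lies in a half-space. ■

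**Example 4.1 (Simple order)** Let $\Sigma=I$ and $C=\{\mu_1\le\dots\le\mu_k\}$. Here $\Delta(C)=k-\sum_{i=1}^k1/i$; see Amelunxen et al. (2014). The unit ball centered at $\sqrt2(1,\dots,k)^t$ lies in $C$, so that $K\le\sqrt2k^{3/2}$. Hence $\rho(C)=k^{1-o(1)}$. The MLE improves every single coordinate (Lee, 1981). Nevertheless, every estimator which respects the order has, for some linear combination and some $\mu$, a risk $k^{1-o(1)}$ times the minimax risk.

**Example 4.2 (Nonnegative definite matrices)** Let $C$ be the cone of nonnegative definite matrices in the space of symmetric $r\times r$ matrices, so that $k=r(r+1)/2$. Let the noise be standard normal for the trace inner product. This cone is not polyhedral for $r\ge2$. It is self-dual, so $\Delta(C)=k/2$, and it contains the unit ball centered at the identity matrix, so $K\le\sqrt r$. Thus $\rho(C)=r^{2-o(1)}$. For large $r$, no nonnegative definite estimate, Bayes or otherwise, comes close to being minimax for all linear functions of the matrix.

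## 5 Concluding Remarks

We have shown that, for a normal mean with known covariance in any closed convex cone, the worst behavior of the MLE on linear combinations is shared, up to a factor $k^{o(1)}$, by every estimator which respects the restriction. In particular, a change of prior cannot remove it. For cones with $K$ polynomial in $k$, the size of the loss is given by the statistical dimension of the polar cone, up to a factor of the same kind.

The following questions remain open.

(1) Can the factor in Proposition 4.1 be replaced by a power of $\log k$, or by a constant? Proposition 2.2 gives a constant for the orthant with $\Sigma=I$. Our general bound gives no information when $\rho^{ML}(C)$ is only logarithmic in $k$.

(2) For independent positive means with equal variances, what is the smallest $k$ for which no restricted estimator is minimax for all linear combinations? By Shinozaki and Chang (1999) and Proposition 2.2, it lies between 5 and 21.

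(3) Is there an analogue of Proposition 4.1 for non-normal location families? Lemma 3.1 depends on normality.

## References

[1] Abowd, J., Ashmead, R., Cumings-Menon, R., Garfinkel, S., Kifer, D., Leclerc, P., Sexton, W., Simpson, A., Task, C. and Zhuravlev, P. (2021). An uncertainty principle is a price of privacy-preserving microdata. arXiv:2110.13239.

[2] Amelunxen, D., Lotz, M., McCoy, M.B. and Tropp, J.A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, **3**, 224-294.

[3] Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511.

[4] Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366-389.

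[5] Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*, **42**, 2340-2381.

[6] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, **23**, 532-569.

[7] Freyberger, J. and Kappenberg, J. (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

[8] Hartigan, J. (2004). Uniform priors on convex sets improve risk. *Statist. Prob. Letters*, **67**, 285-288.

[9] Hodges, J.L. and Lehmann, E.L. (1951). Some applications of the Cramér-Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13-22.

[10] Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4.

[11] Kubokawa, T. (2012). Minimax estimation of linear combinations of restricted location parameters. *IMS Collections*, **8**, 24-41.

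[12] Kubokawa, T. and Strawderman, W.E. (2011). A unified approach to non-minimaxity of sets of linear combinations of restricted location estimators. Discussion Paper CIRJE-F-786, University of Tokyo.

[13] Lee, C.I.C. (1981). The quadratic loss of isotonic regression under normality. *Ann. Statist.*, **9**, 686-688.

[14] Lee, C.I.C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. *Ann. Statist.*, **16**, 751-758.

[15] Marchand, E. and Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces. *Bernoulli*, **18**, 635-643.

[16] McGlinchey, A. and Mason, O. (2021). Observations on the bias of nonnegative mechanisms for differential privacy. arXiv:2101.02957.

[17] Pisier, G. (1982). Holomorphic semi-groups and the geometry of Banach spaces. *Ann. Math.*, **115**, 375-392.

[18] Rueda, C. and Salvador, B. (1995). Reduction of risk using restricted estimators. *Comm. Statist. Theory Methods*, **24**, 1011-1022.

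[19] Shinozaki, N. and Chang, Y.-T. (1999). A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means. *Statist. Decisions*, **17**, 125-136.

[20] Somekh-Baruch, A., Leshem, A. and Saligrama, V. (2016). On the non-existence of unbiased estimators in constrained estimation problems. arXiv:1609.07415.

## A Comparison of Log-Concave and Normal Vectors

The following inequality is due to Bizeul and Klartag (2025). We include a proof by stochastic localization for the reader's convenience, and claim no novelty for it. It rests on the theorem of Klartag (2023) that a log-concave distribution on $\mathbb R^m$ with covariance $\Omega$ has Poincaré constant at most $c\log(m+1)\|\Omega\|_{op}$.

**Lemma A.1** *Let $Y$ be a compactly supported log-concave vector in $\mathbb R^m$ with mean zero and identity covariance. Let $\|\cdot\|_*$ be the gauge of a convex body, not necessarily symmetric, with the origin in its interior. Then*

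$$
E\|G\|_*\le c\log(m+1)\,E\|Y\|_* .
$$

**Proof.** Observe $tY$ plus an independent Brownian motion. The conditional law of $Y$ at time $t$ is log-concave. Denote its expectation by $E_t$, its mean by $p_t$ and its covariance by $\Omega_t$. For the innovation Brownian motion $W_t$, we have (Eldan, 2013)

$$
dp_t=\Omega_t\,dW_t,\qquad d\Omega_t=\sum_iH_{e_i}\,dW_{i,t}-\Omega_t^2\,dt,
$$

where $H_u=E_t[(u^t\bar Y)\bar Y\bar Y^t]$ and $\bar Y=Y-p_t$.

Let $\zeta$ be the first time at which $\|\Omega_t-I\|_{op}=1/2$. Before $\zeta$, the Poincaré constant is at most $C_P=c\log(m+1)$. For a unit vector $u$, the Schwarz and Poincaré inequalities give

$$
\|H_u\|_{HS}^2=E_t[(u^t\bar Y)\,\bar Y^tH_u\bar Y]\le3\sqrt{C_P}\,\|H_u\|_{HS}.
$$

By symmetry of the third moments, $u^t(\sum_iH_{e_i}^2)u=\|H_u\|_{HS}^2\le v$, where $v=9C_P$.

Let $M_t$ be the martingale part of $\Omega_{t\wedge\zeta}$. The second derivative of $\mathrm{tr}\,e^M$ in a symmetric direction $H$ is at most $\mathrm{tr}(e^MH^2)$. By Itô's formula, $e^{-\lambda^2vt/2}\,\mathrm{tr}\,e^{\lambda M_t}$ is therefore a supermartingale for each real $\lambda$, and

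$$
P\Big(\sup_{t\le t_0}\|M_t\|_{op}\ge1/4\Big)\le2m\exp\{-1/(32vt_0)\}.
$$

The accumulated drift up to $t_0\wedge\zeta$ has norm at most $9t_0/4$. Thus $P(\zeta\le t_0)\le1/4$ for $t_0=1/\{c\log^2(m+1)\}$ with $c$ large.

Put $\Gamma_t=\Omega_t$ for $t<\zeta$ and $\Gamma_t=I$ afterwards, and let $\xi=\int_0^{t_0}\Gamma_t\,dW_t$. With an independent Brownian motion $W''$, define a Brownian motion $W'$ by

$$
dW'_t=\tfrac12\Gamma_t^{-1}dW_t+(I-\tfrac14\Gamma_t^{-2})^{1/2}dW''_t .
$$

The covariation of $\int\Gamma\,dW$ with $W'$ is $tI/2$. The martingale representation theorem then gives $E[\xi\mid W']=W'_{t_0}/2$. Using Jensen's inequality twice, we obtain

$$
\tfrac12\sqrt{t_0}\,E\|G\|_*\le E\|\xi\|_*\le E\|p_{t_0\wedge\zeta}\|_*+P(\zeta\le t_0)\sqrt{t_0}\,E\|G\|_*\le E\|Y\|_*+\tfrac14\sqrt{t_0}\,E\|G\|_* .
$$

Hence $E\|G\|_*\le4t_0^{-1/2}E\|Y\|_*$, which is the assertion. ■
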